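# Least-Norm and Least-Curvature Selection by the Short-Step Scaled Projected Reduced-Gradient Method on the Simplex

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask which solution Tseng's scaled projected reduced-gradient method finds when it maximizes a smooth concave function over the unit simplex. We assume short steps, positive iterates, and that all solutions lie on the boundary. The answer is governed by the scaling exponent $\theta\ge1$ of the method. For quadratic objectives, the iterates converge from every positive starting point to the solution of least $\ell_{1+\theta}$ norm. For general objectives with a strictly complementary solution, the same holds if $\theta<2$ and can fail for every $\theta\ge2$. If such an objective is also $C^2$ with quadratic growth and $\theta>2$, then every cluster point is a solution of least transversal curvature. Given a nonzero multiplier (and strict complementarity if $\theta=1$), the objective error has exact order $k^{-1/(2\theta-1)}$. We find its leading constant whenever the iterates converge.

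**Key words.** Reduced gradient, Brown–von Neumann–Nash dynamics, least-norm solution, implicit regularization, sublinear convergence rate.

## 1 Introduction

Consider the problem of maximizing a smooth concave function over the unit simplex,

$$\max_{x\in X}\ f(x),\qquad X:=\{x\in\Re^n\mid ex=1,\ x\ge0\},\tag{1}$$

where $n\ge2$ and $e=(1,\dots,1)$. Tseng [15] introduced the scaled projected reduced-gradient (SPRG) method as an extension of a method of Bomze [4]. On the simplex [15, Eq. (31)], it fixes an exponent $\theta\ge1$, forms the componentwise power $y=[x]^\theta$ and

$$r(x)=\nabla f(x)-e^T\frac{y^T\nabla f(x)}{ey},\qquad w(x)=\frac{e\,r(x)^+}{ey},\qquad d(x)=r(x)^+-w(x)y,\tag{2}$$

and iterates $x^{k+1}=x^k+\alpha_kd(x^k)$ from $x^0\in X$. Here $u^\pm=\max\{0,\pm u\}$ componentwise.

Tseng proved that, with an Armijo rule, all cluster points are stationary. For $\theta=1$ he obtained a sublinear rate under an error bound, and he asked whether a rate exists for $\theta>1$. When $\theta=1$, $d$ is also the vector field of the Brown–von Neumann–Nash dynamics [5, 12]. Hofbauer and Sandholm [9] showed that these dynamics approach the equilibrium set in stable games, which include (1). Zhang and Stella [16] recently bounded $\|r^+\|^2$ along a discretization in zero-sum games. These results locate the iterates near the solution set, but not within it.

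We ask *which* solution is found when there are many. One would expect the answer to depend on $x^0$, as it does for primal affine-scaling trajectories [1] and mirror descent [8]. Under the assumptions below, it does not in the following cases.

- The iterates converge to the solution of least $\ell_{1+\theta}$ norm. This holds for all $\theta$ under Assumption 2, which covers quadratic $f$, and for $\theta<2$ under Assumption 3 (Theorem 1).
- For $\theta>2$, under Assumption 3 and for $C^2$ objectives with quadratic growth, all cluster points minimize a curvature of $f$ over the solution set (Theorem 2). The limit is thus determined whenever that minimizer is unique.

The threshold $\theta=2$ is sharp (Example 1). Given a nonzero multiplier, and Assumption 3 if $\theta=1$, Theorem 3 gives the exact convergence rate. This answers Tseng's question on $\theta>1$ in the present setting.

Our starting point is that, with $\psi(x):=\frac1{1+\theta}\sum_j|x_j|^{1+\theta}$,

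$$d(x)=r(x)-w(x)\nabla\psi(x)+r(x)^-.\tag{3}$$

Apart from $r^-$, this is a reduced gradient of $f-w\psi$ with $w$ frozen. A prescribed, vanishing, nonintegrable Tikhonov weight is known to select the least-norm solution [3, 6], and we borrow the distance estimate used in that theory. Here, however, the iteration generates its own weight. Moreover, $r^-$ is not a normal vector of $X$, and it need not be smaller than the regularizing term. Controlling it is the main task.

The closest phenomenon we know is that gradient descent on separable logistic regression finds the maximum-margin direction from any start [14]. Drift toward flat solutions is known for noisy or oscillating gradient methods [2, 10]. In Theorem 2 it arises in a deterministic monotone method.

In what follows, $\|\cdot\|$ is the Euclidean norm, $\bar X$ is the solution set of (1), and $\bar f$ is the optimal value. The gradient is constant on $\bar X$ (see [11], or (4) below). By the optimality conditions, the multiplier vector $\mu:=-r(\bar x)\ge0$ is therefore the same for all $\bar x\in\bar X$, and $\mu^T\bar x=0$. Let

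$$J:=\{j\mid \bar x_j>0\text{ for some }\bar x\in\bar X\},\qquad K:=\{1,\dots,n\}\setminus J,\qquad N:=\{j\mid\mu_j>0\}\subseteq K.$$

By convexity, the solutions with $\bar x_J>0$ are dense in $\bar X$. Assumption 1 is in force throughout Sections 2–5. The other two are used only where stated.

**Assumption 1** *(a) On an open convex set containing $X$, $f$ is concave and $\nabla f$ is Lipschitz continuous with constant $L>0$.*

*(b) $x^k>0$ for all $k$, and $0<\inf_k\alpha_k\le\sup_k\alpha_k<2/(nL)$.*

**Assumption 2** *$K\ne\emptyset$ and $f(x)=c^Tx-h(Hx)$, where $H$ is a matrix and $h$ is differentiable and strongly convex with modulus $m>0$.*

**Assumption 3** *$N=K\neq\emptyset$.*

The largest feasible stepsize $\bar\alpha_k$ is at least $1/\max_Xw$. Hence, for $x^0>0$, Assumption 1(b) holds for all sufficiently small constant stepsizes. It also holds for the Armijo rule with first trial $\min\{s\bar\alpha_k,\hat\alpha\}$, where $0<s<1$ and $0<\hat\alpha<2/(nL)$. Some cap is needed; see Example 3.

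The condition $K\ne\emptyset$ says that no solution is positive. It is necessary for selection among several solutions, because each positive solution is a fixed point of the method. Every concave quadratic has the form in Assumption 2, however degenerate the problem. The equality $N=K$ says that at least one solution is strictly complementary.

## 2 Properties of the iterates

We usually omit the iteration index and write $\Delta a=a_{k+1}-a_k$. The symbols $O,o,\Theta,\sim$ refer to $k\to\infty$, with constants that may depend on the run. We denote by $\hat x$ the point of $\bar X$ nearest to $x=x^k$, and set

$$p=r^+,\qquad \gamma=\alpha w,\qquad \tau_k=\sum_{i<k}\gamma_i,\qquad \pi=y^Tp,\qquad b=\sum_{j\in J}y_jr_j^-,\qquad Q=I-\frac{e^Ty^T}{ey}.$$

Then $r=Q\nabla f(x)$, $d=Q^Tp$, and $y^Tr=0$. In particular, $\pi=y^Tr^-$ and $\nabla f(x)^Td=\|p\|^2$, as in [15, Lemma 1].

For all sufficiently close $x,x'\in X$, we have

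$$f(x')\le f(x)+\nabla f(x)^T(x'-x)-\tfrac1{2L}\|\nabla f(x')-\nabla f(x)\|^2.\tag{4}$$

This is [13, Theorem 2.1.5], whose proof uses only one auxiliary point, within $\|x'-x\|$ of $x'$. We also use the following fact. If $0\le t_k\to0$ and $\sum_kt_k=\infty$, then

$$\Delta a\le-t(a-\bar a)\ \text{ for all large }k\quad\Longrightarrow\quad\limsup_k a_k\le\bar a.\tag{5}$$

Indeed, $(a_{k+1}-\bar a)^+\le(1-t_k)(a_k-\bar a)^+$ for large $k$.

**Lemma 1** *Let $\eta=1-\frac{nL}2\sup_k\alpha_k$ and $c_0=\eta n^{1-2\theta}$.*

**(a)** *$\|Q\|^2\le n$, $\|p\|\le w$, $y_jr_j^-\le\pi\le w$ for all $j$, and*

$$\Delta f\ge\alpha\max\{\pi^2/\|y\|^2,\ c_0w^2\}.\tag{6}$$

**(b)** *$w\to0$, $x-\hat x\to0$, and $r\to-\mu$. Also, $\Delta x$ and $\Delta y$ are $O(\gamma)$, and*

$$\Delta\psi=\alpha y^Td+o(\gamma)=\alpha\pi-\gamma\|y\|^2+o(\gamma).\tag{7}$$

**(c)** *If $K\ne\emptyset$, then $w_k>0$ for all $k$ and $\tau_k\to\infty$.*

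**Proof.** (a). Since $Q$ is a projection other than $0$ and $I$, we have $\|Q\|=\|I-Q\|=\sqrt n\|y\|/(ey)\le\sqrt n$. From $n^{1-\theta}\le ey\le1$ we get $\pi\le\|p\|\le w\le n^{\theta-1/2}\|p\|$. Since $Q^Ty=0$, we have $d=Q^T(p-\pi y/\|y\|^2)$, and hence $\|d\|^2\le n(\|p\|^2-\pi^2/\|y\|^2)$. Therefore

$$\Delta f\ge\alpha\|p\|^2-\tfrac L2\alpha^2\|d\|^2\ge\alpha\left(\eta\|p\|^2+(1-\eta)\pi^2/\|y\|^2\right).$$

As $\|p\|\ge\pi/\|y\|$, this proves (6).

(b). By (6), $\sum_kw_k^2<\infty$. Thus $r\le0$ and $y^Tr=0$ at every cluster point, so every cluster point is optimal. This gives the three limits. The rest follows from $\|d\|\le\sqrt n\,w$ and the Lipschitz continuity of $\nabla\psi(x)=[x]^\theta$ on $X$.

(c). A positive point is not optimal, so $w_k>0$. For $j\in K$, we have $0<x_j^k\to0$ and $x_j^{k+1}\ge(1-\gamma_k)x_j^k$. This forces $\sum_k\gamma_k=\infty$. ∎

Part (c) shows that approaching the boundary makes the weight in (3) nonsummable. When $N\ne\emptyset$, we describe this approach by

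$$M=e\mu,\qquad\xi=\mu^Tx/M,\qquad\nu=\mu^Ty,\qquad D(x)=\bar f-f(x)-\mu^Tx.$$

For $x\in X$ and any $\bar x\in\bar X$,

$$0\le D(x)=f(\bar x)+\nabla f(\bar x)^T(x-\bar x)-f(x)\le\tfrac L2\|x-\bar x\|^2.\tag{8}$$

**Lemma 2** *Suppose $N\ne\emptyset$. The following hold for large $k$.*

**(a)** *$x_N=O(\xi)$ and $\nu\sim M\xi^\theta$. If $\theta>1$, then $x_j\sim\xi$ for all $j\in N$.*

**(b)** *$M\Delta\xi=-\gamma\nu$, and $\nu$ is decreasing. Both $\xi_{k+1}/\xi_k$ and $\nu_{k+1}/\nu_k$ are $1-O(\gamma\xi^{\theta-1})$. Also, $\sum_k\gamma_k\xi_k^{\theta-1}=\infty$.*

**(c)** *$\pi\ge(1-o(1))\nu$, so $\xi^\theta=O(w)$. If $N=K$, then $\pi=\nu+b+o(w)$.*

**(d)** *$\Delta D\le\gamma\nu-\alpha\max\{\pi^2/\|y\|^2,\ c_0w^2\}$.*

**Proof.** For $j\in N$ and large $k$, we have $r_j<0$, so $\Delta x_j=-\gamma x_j^\theta$. If $\theta>1$, then $\Delta(x_j^{1-\theta})\sim(\theta-1)\gamma$, whence $x_j^{1-\theta}\sim(\theta-1)\tau$ for every $j\in N$. Since $\xi$ is a weighted average of these $x_j$, (a) follows. For $\theta=1$, (a) is immediate.

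The formula for $\Delta x_j$ also gives (b), where the series diverges because $0<\xi\to0$. Part (c) follows from $\sum_{j\in N}y_jr_j^-\sim\nu$. Part (d) follows from (b) and (6). ∎

## 3 Convergence to the least-norm solution

We first show that $r_J$ is $O(w)$ and cannot, to that order, push $x$ away from a solution. Under Assumption 3, concavity gives

$$D(x)-D(z)\le r_J^T(z-x)_J\qquad\text{for all }z\in X\text{ with }z_N=x_N.\tag{9}$$

**Lemma 3** *Suppose Assumption 2 holds, or Assumption 3 holds and $\theta\le2$. Then $\|r_J\|_1\le C_1w$ for some constant $C_1$. Moreover, uniformly in $\bar x\in\bar X$:*

**(a)** *Under Assumption 2, $r_J^T(x-\bar x)_J=o(w)$.*

**(b)** *Under Assumption 3 with $\theta<2$, $D(x)+r_J^T(x-\bar x)_J\le o(w)$.*

**Proof.** Let $\bar x\in\bar X$. Under Assumption 2, let $G=\left[\begin{smallmatrix}H\\ e\end{smallmatrix}\right]$. Strict convexity of $h$ implies $G\bar x=G\hat x$, while $r+\mu=r(x)-r(\hat x)$ lies in the range of $G^T$. Hence

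$$r_J^T(\bar x-\hat x)_J=0.\tag{10}$$

Under Assumption 3, define $z\in X$ by $z_N=x_N$ and $z_J=(1-\|x_N\|_1)\bar x_J$. Then $z-\bar x=O(\xi)$, so (8) and (9) give

$$D(x)\le r_J^T(z-x)_J+O(\xi^2).\tag{11}$$

Here $\xi^2=O(w)$, by Lemma 2(c) and $\theta\le2$.

Now take $\bar x_J>0$, and put $u=\bar x-\hat x$ in the first case and $u=z-x$ in the second. In both cases, $u-(\bar x-x)\to0$ and $r_J^Tu_J\ge-O(w)$. Since $p=O(w)$, it follows that $\sum_{j\in J}r_j^-u_j\le O(w)$.

Let $\delta=\frac13\min_{j\in J}\bar x_j$. If $x_j\ge\delta$, then $r_j^-\le\delta^{-\theta}w$ by Lemma 1(a). The remaining $j\in J$ have $u_j\ge\delta$ for large $k$, so their $r_j^-$ are $O(w)$ too. Thus $r_J=O(w)$.

For arbitrary $\bar x$, (a) now follows from (10) and $x-\hat x\to0$. Part (b) follows from (11), since $z-\bar x=O(\xi)$ and $\xi^2=o(w)$ when $\theta<2$. ∎

The next lemma shows that the objective error is dominated by its linear part $\mu^Tx$.

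**Lemma 4** **(a)** *If $N\ne\emptyset$ and $\theta>1$, then $D=o(\xi)$.*

**(b)** *If Assumption 3 holds and $\theta<2$, then $D=o(\xi^\theta)$.*

**Proof.** Let $q=1$ in case (a) and $q=\theta$ in case (b). We claim that

$$D=o(\xi^{q-\theta}w).\tag{12}$$

In case (b), this follows from Lemma 3(b) with $\bar x=\hat x$ and $r_J=O(w)$.

In case (a), convexity of $D$ gives $D\le(r+\mu)^T(\hat x-x)$. The terms with $j\in N$ are $o(\xi)$, and hence $o(w^{1/\theta})$. For $j\notin N$ we have $r_j\to0$, and the $j$th term is at most

$$p_j+r_j^-x_j=p_j+(r_j^-)^{1-1/\theta}(y_jr_j^-)^{1/\theta}=o(w^{1/\theta}).$$

Since $w^{1/\theta}=O(\xi^{1-\theta}w)$ by Lemma 2(c), (12) follows.

Set $a=D/\xi^q$ and $t=\gamma\xi^{\theta-q}\ge\gamma\xi^{\theta-1}$. Then $t\to0$ and $\sum_kt_k=\infty$. By Lemma 2 and (12), there is a constant $C$ such that, for every $R>C$ and all large $k$,

$$a_{k+1}\le(1+Ct)(a+Ct-Rta)\le a-(R-C)ta+2Ct.$$

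By (5), $\limsup_ka_k\le2C/(R-C)$. Let $R\to\infty$. ∎

We now come to the key estimate. The quantity $b$, which measures the term $r_J^-$ in (3), is paid for by a decrease in $\psi$.

**Lemma 5** *Suppose Assumption 2 holds, or Assumption 3 holds and $\theta<2$. For every $\delta>0$, there is a sequence $\zeta_k\to0$ such that*

$$\Delta(\psi+\zeta)\le-\alpha b+\delta\gamma\qquad\text{for all large }k.$$

**Proof.** Suppose first that Assumption 3 holds and $\theta<2$. Let $\zeta=\|y\|^2D/\nu$, which tends to $0$ by Lemma 4(b). In one step, $\|y\|^2/\nu$ changes by a factor $1+O(\gamma)$. Hence $\Delta\zeta=(\|y\|^2/\nu)\Delta D+o(\gamma)$. By Lemma 2(d) and $\pi^2/\nu\ge2\pi-\nu$,

$$\Delta\zeta\le\gamma\|y\|^2-\alpha(2\pi-\nu)+o(\gamma).\tag{13}$$

Adding (7) and using Lemma 2(c), we obtain

$$\Delta(\psi+\zeta)\le-\alpha(\pi-\nu)+o(\gamma)=-\alpha b+o(\gamma).\tag{14}$$

Suppose next that Assumption 2 holds. We adapt the Lyapunov function $\|p\|^2$ of [5, 9]. Write $g=\nabla f(x)$. Since $Q_{k+1}e^T=0$ and $y^Tr=0$,

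$$r^{k+1}=Q_{k+1}(r+\Delta g)=r+Q\Delta g+(\Delta Q)\Delta g-e^T\frac{(\Delta y)^Tr}{ey^{k+1}}.$$

The third term is $O(\gamma^2)=O(\gamma w)$. Also, $\Delta y_j\le0$ whenever $r_j<0$, so $-(\Delta y)^Tr\le-(\Delta y)^Tp=O(\gamma w)$. Thus $r^{k+1}\le p+Q\Delta g+O(\gamma w)e^T$ componentwise, and

$$\|p^{k+1}\|\le\|p+Q\Delta g\|+o(\gamma).$$

For large $k$, applying (4) in both orders gives $\|\Delta g\|^2\le-L\alpha d^T\Delta g$. Strong convexity of $h$ gives $d^T\Delta g\le-m\alpha\|Hd\|^2$. Since $Q^Tp=d$ and $\|Q\|^2\le n$,

$$\|p+Q\Delta g\|^2\le\|p\|^2+(2-nL\alpha)d^T\Delta g\le\|p\|^2-2\eta m\alpha\|Hd\|^2.$$

Taking square roots and using $0<\|p\|\le w$, we conclude that

$$\eta m\,\alpha\|Hd\|^2/w\le-\Delta\|p\|+o(\gamma).\tag{15}$$

By (3), $wy_J=r_J+r_J^--d_J$. Also, $(r_J^-)^Td_J=-wb$. Hence $y_J^Td_J+b\le r_J^Td_J/w$. By Lemma 3 and its proof, $r_J/w$ is bounded and lies in the range of $G_J^T$, where $G_J$ consists of the columns of $G$ indexed by $J$. Thus $r_J^Td_J/w=O(\|G_Jd_J\|)$. Since $G_Jd_J=Gd-G_Kd_K$ and $ed=0$, there is a constant $C$ such that

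$$y^Td+b\le C\|Hd\|+C\|d_K\|_1\le\frac\delta2w+\frac{C^2}{2\delta}\frac{\|Hd\|^2}{w}+C\|d_K\|_1.\tag{16}$$

Finally, $|d_j|\le d_j+2wy_j$ and $y_K\to0$, so $\alpha\|d_K\|_1\le\Delta\|x_K\|_1+o(\gamma)$. Multiplying (16) by $\alpha$ and using (7) and (15) proves the claim with

$$\zeta=\frac{C^2}{2\delta\eta m}\|p\|-C\|x_K\|_1.\qquad∎$$

Our main result combines Lemmas 3 and 5 with a distance estimate.

**Theorem 1** *Let Assumption 1 hold. Suppose that either Assumption 2 holds and $\theta\ge1$, or Assumption 3 holds and $1\le\theta<2$. Then*

$$x^k\to x^*:=\operatorname*{argmin}_{x\in\bar X}\|x\|_{1+\theta}.$$

**Proof.** For $\bar x\in\bar X$, let $V=\frac12\|(x-\bar x)_J\|^2\in[0,1]$. Fix $\delta\in(0,1)$. Separating the indices with $x_j\le\delta$ from the others gives

$$(r_J^-)^T(x-\bar x)_J\le(r_J^-)^Tx_J\le C_1\delta w+\delta^{-\theta}b.$$

Convexity of $\psi$ and $x_K\to0$ give $y_J^T(x-\bar x)_J\ge\psi(x)-\psi(\bar x)-o(1)$. Since $\Delta V=\alpha d_J^T(x-\bar x)_J+O(\gamma^2)$, (3) yields

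$$\Delta V\le\alpha r_J^T(x-\bar x)_J+\delta^{-\theta}\alpha b+\gamma\big(C_1\delta-\psi(x)+\psi(\bar x)+o(1)\big).\tag{17}$$

Take $\bar x=x^*$. By Lemma 3, the first term on the right is at most $o(\gamma)$. Apply Lemma 5 with $\delta^{1+\theta}$ in place of $\delta$, and set

$$a=\delta^\theta V+\psi(x)-\psi(x^*)+\zeta.$$

The terms in $b$ cancel, and $\psi(x)-\psi(x^*)\ge a-\delta-o(1)$. Thus, for large $k$,

$$\Delta a\le\delta^\theta\gamma\big((C_1+1)\delta-\psi(x)+\psi(x^*)+o(1)\big)\le-\delta^\theta\gamma\big(a-(C_1+3)\delta\big).$$

By (5) and Lemma 1(c), $\limsup_ka_k\le(C_1+3)\delta$. Since $V\ge0$, $\zeta\to0$, and $\delta$ is arbitrary, $\limsup_k\psi(x^k)\le\psi(x^*)$. All cluster points lie in $\bar X$, where $x^*$ is the only minimizer of the strictly convex function $\psi$. ∎

## 4 Least-curvature selection

Under Assumption 3, the regularizing weight is comparable on average to $\xi^\theta$, while the second-order terms of $f$ contribute $\xi^2$. This suggests that the latter take over when $\theta>2$. For $f$ of class $C^2$, define the *transversal curvature* at $\bar x\in\bar X$ by

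$$\kappa(\bar x):=\min\{-v^T\nabla^2f(\bar x)v\mid ev=0,\ v_j=1\ \ \forall j\in N\}.$$

It measures the second-order loss in $f$ when all variables in $N$ are raised equally and the others readjust. The minimum is attained because the quadratic is convex and bounded below. As an infimum of continuous functions, $\kappa$ is upper semicontinuous.

**Theorem 2** *Let Assumptions 1 and 3 hold, let $f$ be $C^2$ near $X$, and suppose that, for some $\rho>0$,*

$$\bar f-f(x)\ge\rho\,\mathrm{dist}(x,\bar X)^2\qquad\forall x\in X.\tag{18}$$

**(a)** *If $\theta>2$, then every cluster point of $\{x^k\}$ minimizes $\kappa$ over $\bar X$.*

**(b)** *If $\theta=2$ and $x^k\to x^\infty$, then $x^\infty$ minimizes*

$$x\mapsto\kappa(x)+\frac{2M}{3\|x^\infty\|_4^4}\|x\|_3^3\qquad\text{over }\bar X.$$

**Proof.** By upper semicontinuity and density, it suffices to compare with solutions $\bar x$ having $\bar x_J>0$. Fix one, and let $v$ attain $\kappa(\bar x)$. By Lemma 2(a), there exist $v^k\to v$ with $ev^k=0$ and $v_N^k=x_N^k/\xi_k$. For large $k$, the point $z=\bar x+\xi v^k$ lies in $X$ and satisfies

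$$z_N=x_N,\qquad D(z)=\tfrac12\xi^2(\kappa(\bar x)+o(1)).\tag{19}$$

If $j\in J$ and $x_j>z_j$, then $x_j$ is bounded away from zero, so $r_j^-=O(w)$ by Lemma 1(a). Hence (9) gives $D(x)-D(z)\le O(w)$. Let $a=D(x)/\xi^2$. By (19) and Lemma 2(b),(d), there is a constant $c_1>0$ such that

$$a_{k+1}\le(1+o(\gamma))\Big(a-c_1\gamma\big(a-\tfrac12\kappa(\bar x)-o(1)\big)+O(\gamma\xi^{\theta-2})\Big).$$

By (5), $\{a_k\}$ is bounded for $\theta\ge2$, and

$$\limsup_ka_k\le\tfrac12\kappa(\bar x)\qquad\text{if }\theta>2.\tag{20}$$

We next bound $a$ from below. By (4) and (8), $\|\nabla f(x)-\nabla f(\hat x)\|^2\le2LD(x)=O(\xi^2)$. Choose $\tilde x\in X$ with $\tilde x_N=0$ and $\tilde x-x=O(\xi)$. Then

$$\bar f-f(\tilde x)=D(\tilde x)\le D(x)+\|\nabla f(x)-\nabla f(\hat x)\|\,\|\tilde x-x\|+\tfrac L2\|\tilde x-x\|^2=O(\xi^2).$$

By (18), $u=(x-\hat x)/\xi$ is therefore bounded. Moreover, $eu=0$, $u_j\to1$ for $j\in N$, and $a=-\frac12u^T\nabla^2f(\hat x)u+o(1)$. Thus, along any subsequence on which $x^k\to x^\infty$,

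$$\liminf a_k\ge\tfrac12\kappa(x^\infty).\tag{21}$$

Together with (20), this proves (a).

For (b), let $B=\|x^\infty\|_4^4=\lim_k\|y^k\|^2$ and $\zeta=BD/\nu$. Now $\zeta$ is bounded and $\nu_{k+1}/\nu_k=1-o(\gamma)$, so $\Delta\zeta=(B/\nu)\Delta D+o(\gamma)$. Since $\pi$ and $\nu$ are $O(w)$, (13) and (14) hold again. Summing (14), and then summing (7) with $\pi=\nu+b+o(w)$, gives

$$\sum_{i<k}\alpha_ib_i=o(\tau_k),\qquad\sum_{i<k}\alpha_i\xi_i^2\sim\frac BM\tau_k.$$

By Lemma 3, $r_J=O(w)$, so (17) remains valid. By (9), (19), and (21),

$$r_J^T(x-\bar x)_J\le D(z)-D(x)+o(w)\le\tfrac12\xi^2\big(\kappa(\bar x)-\kappa(x^\infty)\big)+o(w).$$

Sum (17), divide by $\tau_k$, and let $k\to\infty$ and then $\delta\to0$. The result is

$$0\le\frac B{2M}\big(\kappa(\bar x)-\kappa(x^\infty)\big)+\psi(\bar x)-\psi(x^\infty).$$

Since $\psi=\frac13\|\cdot\|_3^3$, this proves (b). ∎

## 5 Exact sublinear convergence rate

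The next theorem uses Lemmas 2 and 4, and needs no error bound.

**Theorem 3** *Let Assumption 1 hold and $N\ne\emptyset$. If $\theta=1$, suppose also that $N=K$. Then $\bar f-f(x^k)=\Theta(k^{-1/(2\theta-1)})$. If moreover $x^k\to x^\infty$, then*

$$\bar f-f(x^k)\sim\left(\frac{M^{2\theta-2}\,\|x^\infty\|_{2\theta}^{2\theta}}{(2\theta-1)\sum_{i<k}\alpha_i}\right)^{1/(2\theta-1)}.$$

**Proof.** Let $\epsilon=\bar f-f(x)$. By Lemmas 4 and 2(b),

$$\epsilon_k\sim M\xi_k=\sum_{i\ge k}\gamma_i\nu_i.$$

Let $\underline B$ and $\bar B$ be the lower and upper limits of $\|y^k\|^2$, both of which are positive. Set

$$P_k=\sum_{i\ge k}\alpha_i\pi_i^2,\qquad S_k=\sum_{i\ge k}\alpha_i\nu_i^2.$$

By (6) and Lemma 2(c),

$$P\le(\bar B+o(1))\epsilon,\qquad S\le(1+o(1))P.\tag{22}$$

Since $\nu$ eventually decreases to $0$, summation by parts gives

$$\Big|\sum_{i\ge k}\nu_i\Delta\psi_i\Big|\le\nu_k\sup_{i\ge k}|\psi(x^i)-\psi(x^k)|=o(\xi_k).$$

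For $\theta>1$, the last step holds because $\nu=o(\xi)$. For $\theta=1$, it holds because $\{x^k\}$ converges, by Theorem 1. Multiplying (7) by $\nu$ and summing from $k$ onward, we obtain

$$(\underline B-o(1))\epsilon_k\le\sum_{i\ge k}\alpha_i\pi_i\nu_i\le\sqrt{P_kS_k}.$$

With (22), this yields

$$\underline B^2/\bar B-o(1)\le S/\epsilon\le\bar B+o(1).\tag{23}$$

Now $-\Delta S=\alpha\nu^2\sim\alpha M^{2-2\theta}\epsilon^{2\theta}=o(S)$, so

$$\Delta(S^{1-2\theta})\sim(2\theta-1)\,\alpha\,M^{2-2\theta}(\epsilon/S)^{2\theta}.$$

Summing and using (23) gives $\epsilon_k^{1-2\theta}=\Theta(k)$.

If $x^k\to x^\infty$, then $\underline B=\bar B=B:=\|x^\infty\|_{2\theta}^{2\theta}$, so $S\sim B\epsilon$. The same sum then gives $\epsilon_k^{1-2\theta}\sim(2\theta-1)M^{2-2\theta}B^{-1}\sum_{i<k}\alpha_i$. ∎

For $\theta=1$ and a constant stepsize $\alpha$, Assumptions 1 and 3 thus imply

$$\bar f-f(x^k)\sim\frac{\|x^*\|^2}{\alpha k}.$$

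The constant is independent of $x^0$, and it depends on $f$ only through the least norm of a solution. In particular, strong concavity does not produce linear convergence in this setting. The rate worsens as $\theta$ increases, which is consistent with the report in [15, Section 6.2] that $\theta=1$ outperformed $\theta=2$.

## 6 Examples

The following examples have $n=3$ and $\bar X=\{x\in X\mid x_3=0\}$. Thus $x^*=(\frac12,\frac12,0)^T$ for every $\theta$. For $\lambda\in[0,1]$, let $\ell(t)=2-(t-\lambda)^2$. Since $\ell$ is concave and positive near $[0,1]$, the function $x_3^2/\ell(x_1)$ is convex and analytic near $X$.

**Example 1 (the threshold is sharp).** Let $f(x)=-x_3-x_3^2/\ell(x_1)$ with $\lambda\ne\frac12$. Then $N=K=\{3\}$, (18) holds, and $\kappa(x)=2/\ell(x_1)$. Under Assumption 1(b), Theorems 1 and 2(a) give

$$x^k\to(\tfrac12,\tfrac12,0)^T\quad\text{if }1\le\theta<2,\qquad x^k\to(\lambda,1-\lambda,0)^T\quad\text{if }\theta>2.$$

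At $x^*$, the derivative of $\psi$ along $\bar X$ vanishes and that of $\kappa$ does not. Hence Theorem 2(b) excludes $x^k\to x^*$ for $\theta=2$ as well.

**Example 2 (Assumption 3 cannot be weakened to $K\neq\emptyset$).** Let $f(x)=-x_3^2/\ell(x_1)$ with $\lambda=1$, so that $K=\{3\}$ and $N=\emptyset$. Let $\theta\ge1$, and suppose that Assumption 1(b) holds and $x^k\to x^*$. For large $k$, (2) gives $r_3<0$, $w=O(x_3^2)$, and $r_1-r_2\ge c_2x_3^2$ for some $c_2>0$.

Since $y_1r_1+y_2r_2>0$, we have $r_1\ge\frac{y_2}{y_1+y_2}(r_1-r_2)$. Hence $p_1-p_2\ge c_3w$ for some $c_3>0$. As $y_1-y_2\to0$, it follows that $\Delta(x_1-x_2)\ge(c_3-o(1))\gamma$. This contradicts $\tau_k\to\infty$.

**Example 3 (the stepsizes must be capped).** Let $f(x)=-x_3$ and $\theta>1$. Since $f$ is linear, the Armijo rule of [15] with $s=\frac12$ always accepts $\bar\alpha_k/2$. Here

$$d/w=\left(\tfrac12ey-y_1,\ \tfrac12ey-y_2,\ -y_3\right)^T.$$

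Suppose that $t=\max\{x_1,x_2\}\in[0.6,0.75]$ and that $x_3>0$ is sufficiently small. The relative rate of decrease of $x_3$ is $wx_3^{\theta-1}$, while that of the largest coordinate is at least a fixed positive multiple of $w$. So the largest coordinate determines $\bar\alpha_k$ and is halved.

The other of $x_1,x_2$ becomes $1-t/2-x_3^{k+1}\in[0.6,0.75]$, and $x_3$ decreases. The argument repeats at every iteration, so $\{x^k\}$ does not converge.

## 7 Conclusions and Future Directions

When all solutions lie on the boundary of the simplex, the short-step SPRG method generates its own slowly vanishing regularization. For concave quadratics, its scaling exponent chooses the norm that is minimized. For concave $C^2$ objectives with strict complementarity and quadratic growth, the selection criterion changes at $\theta=2$ from norm to curvature.

Several questions remain. Outside Assumption 2, we have not proved convergence of the iterates for $\theta=2$, or for $\theta>2$ when $\kappa$ has several minimizers. Does it hold? Can Assumption 3 in Theorem 1 be weakened to $N\ne\emptyset$? What is selected on a product of simplices, where each block generates its own weight, or under the general linear constraints of [15]?
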